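\documentclass[preprint,authoryear,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{eg}{Example}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the Daly--Johnson bound on the Poincar\'e constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Daly and Johnson showed that a non--negative, integer--valued random variable $W$ with mean
$\lambda\in(0,\infty)$ has Poincar\'e constant at most $\lambda$, provided its size--biased version is
stochastically smaller than $W+1$. We observe that this assumption says exactly that the matrix of the
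required inequality is diagonally dominant. The theorem then follows by expanding the variance of a sum of
indicators and using $2ab\leq a^2+b^2$. The same argument proves their more general variance bound, in
which $W+1$ is replaced by $W+Z$ for a random variable $Z\geq1$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $W$ take values in $\Z^+=\{0,1,\ldots\}$, and write $\Delta g(j)=g(j+1)-g(j)$ for
$g:\Z^+\to\re$. This note concerns the discrete Poincar\'e constant $R_W$, the infimum of those $R\geq0$
for which
$$
\var g(W)\leq R\,\ep[\Delta g(W)^2]\qquad\mbox{whenever }\ep[g(W)^2]<\infty\,.
$$
Neither side changes when a constant is added to $g$, so one may equally restrict to functions with
$\ep g(W)=0$.

Two further notions are needed. If $\lambda=\ep W$ is positive and finite, a size--biased version
$W^\star$ of $W$ is a random variable with
\begin{equation}\label{eq:sizebias}
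\pr(W^\star=j)=\frac{j\,\pr(W=j)}{\lambda}\,,\qquad j\in\Z^+\,.
\end{equation}
We write $X\leq_{st}Y$ if $\pr(X>t)\leq\pr(Y>t)$ for all real $t$. This is the usual stochastic order
\citep[see][]{shaked}. The main theorem of \citet[Theorem 1.1]{dj} is the following.

\begin{theorem}[Daly and Johnson]\label{thm:main}
If $W$ takes values in $\Z^+$, has mean $\lambda\in(0,\infty)$ and satisfies $W^\star\leq_{st}W+1$, then
$$
R_W\leq\lambda\,.
$$
\end{theorem}

Daly and Johnson obtain this from a variance bound valid when $W^\star\leq_{st}W+Z$ for a random variable
$Z\geq1$. We prove that bound in full, as Theorem \ref{thm:general}.

Variance bounds of this kind have been studied by many authors, among them \citet{chen}, \citet{cacoullos},
\citet{klaasen} and \citet{cp}. The original proof of Theorem \ref{thm:main} is built on a signed kernel
introduced by Klaassen. The work closest to ours is that of \citet{saumard} and \citet{ers}, who derive
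weighted Poincar\'e inequalities from the covariance identity of \citet{hoeffding}.

Our aim is a simpler proof, and the idea takes only a few words. The indicators $I(W>j)$ are non--negatively
correlated. Their sum is $W$, and their sum with weights $\Delta g(j)$ is $g(W)-g(0)$. The variance of
$g(W)$ is therefore controlled by the row sums of their covariance matrix, and a bound on these row sums is
precisely what Theorem \ref{thm:main} assumes. There is no need for Klaassen's kernel, a base point, a Stein
operator or the Cauchy--Schwarz inequality.

Section \ref{sec:negdep} interprets the assumption of Theorem \ref{thm:main} as diagonal dominance. In
Section \ref{sec:comparison} we compare our argument with earlier ones, say what it owes to them, and give
two examples. The proof is in Section \ref{sec:proof}. It uses nothing from the two intervening sections and
no result from the papers cited.

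\section{Negative dependence and diagonal dominance}\label{sec:negdep}

In this section $W$ takes values in $\Z^+$ and has mean $\lambda\in(0,\infty)$.

\subsection{Diagonal dominance}

For $j,k\in\Z^+$ let
$$
M_{jk}=\lambda\,\pr(W=j)\,I(j=k)-\cov\big(I(W>j),I(W>k)\big)\,.
$$
If $g$ is eventually constant, then $g(W)=g(0)+\sum_j\Delta g(j)I(W>j)$ is a finite sum, and so
$$
\lambda\,\ep[\Delta g(W)^2]-\var g(W)=\sum_{j,k}M_{jk}\,\Delta g(j)\,\Delta g(k)\,.
$$
For such $g$, the conclusion of Theorem \ref{thm:main} is thus that $M$ is positive semi--definite. For a
symmetric matrix, the following is a classical sufficient condition \citep[see][Section 6.1]{horn}.

\begin{definition}
$M$ is diagonally dominant if $M_{jj}\geq\sum_{k\neq j}|M_{jk}|$ for every $j$.
\end{definition}

\begin{proposition}\label{prop:dd}
$M$ is diagonally dominant if and only if $W^\star\leq_{st}W+1$.
\end{proposition}

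\begin{proof}
Equations (\ref{eq:sign}) and (\ref{eq:row}) below hold without any ordering assumption. By the first, the
off--diagonal entries of $M$ are non--positive. The second then gives
\[
M_{jj}-\sum_{k\neq j}|M_{jk}|=\sum_{k}M_{jk}=\lambda\big\{\pr(W+1>j)-\pr(W^\star>j)\big\}\,.\qedhere
\]
\end{proof}

\subsection{Total negative dependence and ultra log--concavity}

For completeness we recall the two principal consequences of Theorem \ref{thm:main}, which are Corollaries
2.2 and 2.4 of \citet{dj}.

\begin{definition}
Bernoulli random variables $X_1,\ldots,X_n$ with sum $W$ are totally negatively dependent (TND) if
$\cov(f(X_i),h(W-X_i))\leq0$ for every $i$ and all increasing $f$ and $h$. We call $W$ ultra log--concave
of degree $\infty$ if its support is an interval of integers on which $(j+1)\pr(W=j+1)/\pr(W=j)$ is
non--increasing.
\end{definition}

\begin{corollary}
If $W$ is a sum of TND Bernoulli random variables, or is ultra log--concave of degree $\infty$, then
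$R_W\leq\lambda$.
\end{corollary}

\begin{proof}
It suffices to check that $\pr(W^\star>j)\leq\pr(W\geq j)$ for $j\in\Z^+$. In the TND case this is due to
\citet{pap}, and follows from
$$
\lambda\,\pr(W^\star>j)=\sum_i\ep[X_iI(W-X_i\geq j)]\leq\sum_i\ep[X_i]\,\pr(W-X_i\geq j)
\leq\lambda\,\pr(W\geq j)\,.
$$
In the ultra log--concave case, the sequence $\pr(W^\star=k+1)-\pr(W=k)$, $k\in\Z^+$, sums to zero and has
no positive term after a negative one. Its tail sums are therefore non--positive.
\end{proof}

\section{Examples and comparison with other proofs}\label{sec:comparison}

\subsection{Comparison with other proofs}

Both the original proof and ours implicitly establish the inequality
\begin{equation}\label{eq:cp}
\var g(W)\leq\sum_{j=0}^\infty\Delta g(j)^2\,\ep[(W-\lambda)I(W>j)]\,.
\end{equation}
This is the discrete variance bound of \citet{cp}; see also \citet{cacoullos} and \citet{klaasen}. We claim
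no novelty for it, and we do not assume it. We know of three earlier routes to inequalities of this form.

The first measures $g$ from a base point, as in \citet{chen}. It is the route taken by \citet{dj}, and
followed again in \citet{dj2}. The base point must be the mean, which need not be an integer, so Klaassen's
kernel has a positive part, a negative part and a fractional correction. Daly and Johnson sum against this
kernel in three cases, check its sign in order to apply the Cauchy--Schwarz inequality, and recentre $g$ at
an interpolated value. They then exchange two sums, use monotonicity of the kernel, and compute its
increments in two further cases. Covariances are already centred, so in our proof the base point disappears,
and the kernel and all the cases go with it.

The second route is that of \citet[Theorem 6 of the arXiv version]{saumard}, for densities with connected
support. He starts from Hoeffding's identity and rewrites it using the inverse Stein operator. He then
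applies the Cauchy--Schwarz inequality, normalises Hoeffding's kernel to a probability density, and applies
Jensen's inequality. \citet{ers} give related bounds which also cover distributions supported on an interval
of integers. Our covariance matrix is the discrete form of Hoeffding's kernel, and the continuous analogues
of its non--negativity and of its row sum formula both appear in Saumard's paper. The simplification is that,
for a finite sum of indicators, Hoeffding's identity is just bilinearity of covariance, and the subsequent
steps can all be replaced by one termwise use of $2ab\leq a^2+b^2$. We never divide by a probability, so no
condition on the support arises.

The third route writes the variance using two independent copies of $W$, and applies the Cauchy--Schwarz
inequality, or Lagrange's identity, on the random interval between them; see \citet{ers2}. The resulting
weight is an expectation over both copies, and a further calculation identifies it with the weight in
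(\ref{eq:cp}). This argument also becomes short when specialised to our setting, and our saving over it is
smaller. We avoid the random interval and the identification of the weight, because our weight is
$\cov(W,I(W>j))$ from the outset.

Semigroup methods give a related result: \citet{johnson} proves $R_W\leq1/c$ for $c$--log--concave mass
functions supported on all of $\Z^+$. As he notes, $1/c\geq\lambda$, so this does not recover Theorem
\ref{thm:main}.

Our termwise estimate is the textbook proof that a symmetric, diagonally dominant matrix is positive
semi--definite. What this note adds is the recognition, in Proposition \ref{prop:dd}, that Theorem
\ref{thm:main} is an instance of that fact.

\subsection{Examples}

\begin{eg}
Let $W$ be Poisson with mean $\lambda$. Then $W^\star$ has the same distribution as $W+1$, so every row of
$M$ sums to zero. The function $g(x)=x$ gives $R_W\geq\var W=\lambda$, and we recover the known value
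$R_W=\lambda$ \citep[see][]{klaasen}.
\end{eg}

\begin{eg}
Let $W=mN$, where $m$ is a positive integer and $N$ is Poisson with mean $\lambda/m$. Then $W^\star$ has the
same distribution as $W+m$, and Theorem \ref{thm:general} with $Z=m$ gives
$$
\var g(W)\leq\lambda\sum_{r=0}^{m-1}\ep[\Delta g(W+r)^2]
$$
whenever $\ep[g(W)^2]<\infty$, with equality for linear $g$. For $m\geq2$ the support has gaps, so the
general theorem includes cases excluded by an assumption of interval support.
\end{eg}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We prove Theorem 5.1 of \citet{dj}. It is stated there for $Z\geq1$, but only $Z\geq0$ is needed.

\begin{theorem}\label{thm:general}
Let $W$ take values in $\Z^+$ and have mean $\lambda\in(0,\infty)$. Suppose that $W^\star\leq_{st}W+Z$, where
$Z\geq0$ is a random variable on the same probability space as $W$. If $g:\Z^+\to\re$ satisfies
$\ep[g(W)^2]<\infty$, then
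\begin{equation}\label{eq:general}
\var g(W)\leq\lambda\sum_{j=0}^\infty\Delta g(j)^2\,\pr(j-Z<W\leq j)\,.
\end{equation}
\end{theorem}

\begin{proof}
For $j,k\in\Z^+$ put $a_j=\Delta g(j)$, $I_j=I(W>j)$ and $c_{jk}=\cov(I_j,I_k)$. If $j\leq k$ then
$I_jI_k=I_k$, so
\begin{equation}\label{eq:sign}
c_{jk}=c_{kj}=\pr(W\leq j)\,\pr(W>k)\geq0\,.
\end{equation}
Since $\sum_kI_k=W$, monotone convergence and (\ref{eq:sizebias}) give
\begin{equation}\label{eq:row}
\sum_{k=0}^\infty c_{jk}=\ep[WI_j]-\lambda\,\ep I_j=\lambda\big\{\pr(W^\star>j)-\pr(W>j)\big\}\,.
\end{equation}
By assumption, this row sum is at most
$\lambda\{\pr(W+Z>j)-\pr(W>j)\}=\lambda\,\pr(j-Z<W\leq j)$.

Let $W_n=\min(W,n)$, so that $g(W_n)=g(0)+\sum_{j<n}a_jI_j$. By (\ref{eq:sign}),
$$
\var g(W_n)=\sum_{j,k<n}a_ja_k\,c_{jk}\leq\sum_{j,k<n}\frac{a_j^2+a_k^2}{2}\,c_{jk}
=\sum_{j<n}a_j^2\sum_{k<n}c_{jk}\,,
$$
and our bound on the row sums shows that this is at most the right--hand side of (\ref{eq:general}).

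Finally, let $n\to\infty$. For square--integrable $f(W)$ we have
$\var f(W)=\sum_{i<l}\pr(W=i)\pr(W=l)(f(l)-f(i))^2$. Hence
$$
\var g(W_n)\geq\sum_{i<l\leq n}\pr(W=i)\,\pr(W=l)\,\big(g(l)-g(i)\big)^2\,,
$$
and the last sum increases to $\var g(W)$.
\end{proof}

When $Z=1$ we have $\pr(j-Z<W\leq j)=\pr(W=j)$, so the right--hand side of (\ref{eq:general}) equals
$\lambda\,\ep[\Delta g(W)^2]$. This proves Theorem \ref{thm:main}.

\end{document}
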